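# Head Dimension and the Sample Complexity of SGD in Sequence Single-Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arnaboldi, Loureiro, Stephan, Krzakala and Zdeborová bounded the sample complexity of one-pass SGD for a tied attention layer of head dimension one. Their bound is $O(d^{k-1})$ for a target with sequence information exponent $k\ge3$, and $O(d\log^2d)$ for $k=2$. We show that a wider head lowers the exponent. With head dimension $r$ and even $k\ge4$, the sample complexity is $\Theta(d^{k-1}/r^{k/2-1})$. For $k=2$ it is $\Theta(d\log(d/r))$. A constant learning rate attains these bounds, and no deterministic schedule beats them. When $r$ is proportional to $d$, SGD on the squared loss therefore needs $O(d^{k/2})$ samples, with no logarithmic factor. For $1\ll r\ll d$ we find the exact leading constant among small-step schedules. Adding one value vector extends the upper bound to odd $k\ge3$. All proofs concern the discrete algorithm.

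---

One-pass stochastic gradient descent (SGD) needs about $d^{k-1}$ samples to find the hidden direction of a single-index model with information exponent $k\ge3$ [2]. Arnaboldi et al. [1, Theorem 1] carried this bound over to sequences of tokens and to a tied attention layer. In their layer each token has a scalar query, equal to its key. We ask how the bound changes when queries and keys are vectors.

For a sequence $X\in\mathbb R^{L\times d}$ and a head dimension $r$, consider
$$f_W(X)=F(S)=R\big[\operatorname{softmax}(S)\big],\qquad S=\frac{QQ^\top-rI_L}{\sqrt r},\qquad Q=XW. \tag{1}$$
The weights $W\in\mathbb R^{d\times r}$ have orthonormal columns, and $R$ is a fixed scalar reduction map. The factor $1/\sqrt r$ is the usual attention scaling. The centering, also used in [14], keeps the diagonal from saturating the softmax. For $r=1$ it can be absorbed into $R$, and (1) becomes the model of [1, Theorem 1].

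We start from a uniformly random $W_0$ and use a fresh sample at every step:
$$W_{t+1}=\operatorname{GS}\Big(W_t-\gamma_t\,(I-W_tW_t^\top)\,\nabla_W\big(y_t-f_{W_t}(X_t)\big)^2\Big). \tag{2}$$
Here GS is Gram–Schmidt orthonormalization. For $r=1$ this is the spherical SGD of [2], whose ODE approximation is analyzed in [1]. A *schedule* is a deterministic sequence $\gamma_t\ge0$, which may depend on $d$ and $r$.

**Assumption 1 (Data distribution).** The entries of $X$ are independent $\mathcal N(0,1)$ variables. The label $y\in\mathbb R$ depends on $X$ only through $z_\star=Xw_\star$, where $|w_\star|=1$, and may be noisy. The length $L$ and the law of $(z_\star,y)$ are fixed, and $y$ has moments of all orders. We write $g(z_\star)=\mathbb E[y\mid z_\star]$.

**Assumption 2 (Smoothness).** $F$ is a fixed function on symmetric matrices, bounded with bounded derivatives of all orders. This holds whenever $R$ is smooth on $\mathbb R^{L\times L}$.

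**Main results —**

- For even $k$ we determine the sample complexity of (2) up to constants, from $r=1$ to $r\asymp d$ (Theorem 1). The exponent decreases continuously from $k-1$ to $k/2$. The lower bound allows arbitrarily large learning rates, whereas [1] assumes that these do not help.
- For $1\ll r\ll d$ we prove a sharp threshold with an explicit constant (Theorem 2).
- For odd $k\ge3$, which the even function (1) cannot exploit, we prove the same upper bound for a layer with one value vector (Theorem 3).

**Further related works —** The information exponent, and the splitting of the overlap into drift and martingale, come from Ben Arous, Gheissari and Jagannath [2]. Barzilai and Shamir [3] proved a $\tilde\Omega(d^{k-1})$ lower bound for unconstrained SGD on two-layer networks with the correlation loss, even at polynomial width. The exponent $k/2$ is that of the correlational statistical query lower bound for single-index models [4].

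Other algorithms reach this exponent. Partial-trace estimators do so without logarithms [5, 6]. Gradient methods do so up to logarithms after the loss is smoothed or the weights are perturbed [7, 8, 9]; see also the averaged Langevin dynamics of [10]. Joshi et al. [11] explain smoothing and partial traces through their use of the norm of the input. Our mechanism is related: the Gram matrix $QQ^\top$ acts as a partial trace over the span of $W$. Our contribution is to show that attention trained by (2) does this by itself, and to find the exact dependence on $r$.

The closest results on overparameterization are the following.

- Ding et al. [12] solve tensor PCA from $\tilde O(d^{\lceil k/2\rceil})$ samples, by normalized gradient ascent on a $d\times d$ matrix started at the identity.
- Ben Arous et al. [13] study Stiefel SGD for wide quadratic networks, where $k=2$. Our notion of overlap and the factor $\log(d/r)$ appear in their work.
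- Xu et al. [14] show that tying queries and keys breaks a symmetry at initialization. Their targets have extensive rank and take order $d^2\log d$ samples.

## 1 Setting and definitions

Let $g_j$ be the component of total degree $j$ in the Hermite expansion of $g$. The *sequence information exponent* of [1] is $k=\min\{j\ge1:g_j\ne0\}$. In Sections 1–3, $k$ is even and $p=k/2$.

By rotation invariance, the population risk depends on $W$ only through
$$\mu=|W^\top w_\star|^2\in[0,1].$$
At initialization $\mu$ is of order $r/d$.

**Definition 1 (Weak recovery).** For $\eta\in(0,1)$, let $\tau_\eta=\min\{t:\mu_t\ge\eta\}$.

**Richness of the model —** The theorem of [1] asks that the model correlate with $g_k$, with the right sign. We need the same. With $q$ the first column of $Q$, put
$$\kappa_r=r^{k/4}\,\mathbb E[g_k(q)F(S)].$$

**Assumption 3 (Richness).** The head dimension satisfies $\kappa_r\ge\kappa_0$, for a fixed $\kappa_0>0$.

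Let $G$ be a symmetric $L\times L$ matrix with independent centered Gaussian entries on and above the diagonal, of variance 2 on it and 1 above it. Lemma 1 shows that, as $r\to\infty$,
$$\kappa_r\to\kappa:=\frac1{p!}\,\mathbb E\Big[g_k(\zeta)\,\nabla^pF(G)\big[(\zeta\zeta^\top)^{\otimes p}\big]\Big],$$
where $\zeta\sim\mathcal N(0,I_L)$ is independent of $G$. Thus $\kappa>0$ gives Assumption 3 for all large $r$. Appendix A shows how to meet this condition for any target, using a softmax with one extra zero logit.

## 2 The sample complexity of SGD

Define
$$N=\begin{cases}d\log(d/r)&\text{if }k=2,\\ d^{k-1}/r^{k/2-1}&\text{if }k\ge3.\end{cases}$$

**Theorem 1.** *Let $k$ be even, let Assumptions 1–3 hold, and fix $\delta,\eta\in(0,1)$. There are constants $c,C>0$, independent of $d$ and $r$, such that the following hold for all large $d$.*

*(a) Let $1\le r\le d/2$. Suppose that $\eta\le\eta_0$ or that $r\ge r_0(\eta)$, where $\eta_0>0$ and $r_0(\eta)$ do not depend on $d$. With the constant learning rate $\gamma=c\,r^{k/4}d^{-k/2}$, there is a deterministic $n\le CN$ such that*
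$$\mathbb P(\mu_n\ge\eta)\ge1-\delta.$$

*(b) Let $1\le r\le cd$. For every schedule,*
$$\mathbb P(\tau_\eta\ge cN)\ge1-\delta.$$

The proof is in Appendix C. The rates compare as follows.

| | [1], $r=1$ | Head dimension $r$ | $r\asymp d$ |
|---|---|---|---|
| $k=2$ | $O(d\log^2d)$ | $\Theta(d\log(d/r))$ | $\Theta(d)$ |
| $k=4$ | $O(d^3)$ | $\Theta(d^3/r)$ | $\Theta(d^2)$ |
| $k=6$ | $O(d^5)$ | $\Theta(d^5/r^2)$ | $\Theta(d^3)$ |

**Why a wide head helps —** The informative part of the risk is proportional to $(\mu/\sqrt r)^{k/2}$. The squared overlaps of the $r$ columns add up, while the fluctuations of $QQ^\top$ grow only like $\sqrt r$. So $\mu/\sqrt r$ starts at $\sqrt r/d$ instead of $1/d$, and SGD begins further from the saddle.

**Recovering the direction —** Theorem 1 produces a subspace that nearly contains $w_\star$. Two such subspaces determine the vector.

**Corollary 1.** *In Theorem 1(a), let $r_0(\eta)\le r\le d/36$, and let $W,W'$ be the outputs of two independent runs. With probability at least $1-2\delta-o(1)$, a leading unit eigenvector $\hat w$ of $WW^\top+W'W'^\top$ satisfies*
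$$\langle\hat w,w_\star\rangle^2\ge1-8\sqrt{1-\eta}.$$

With $r=\lfloor d/36\rfloor$, any fixed accuracy is therefore reached from $O(d^{k/2})$ samples.

## 3 The role of the learning rate

Introduce the rescaled overlap, step size and signal strength
$$u=\frac{d\mu}{r},\qquad s=4\gamma\sqrt d,\qquad\varepsilon=k\kappa_r\,r^{k/4}d^{-(k-1)/2}. \tag{3}$$
With $G$ independent of $(z_\star,y)$, let
$$V=\mathbb E\big[(y-F(G))^2\|\nabla F(G)\|_{\mathrm F}^2\big],\qquad U=\mathbb E\big[(y-F(G))^2|\nabla F(G)z_\star|^2\big].$$
For $1\ll r\ll d$ and small $s$ and $\mu$, one step changes $u$ on average by about $[s\varepsilon u^p-s^2(Vu-U)]/r$. Optimizing such a drift over the learning rate is a classical idea in the physics of online learning [15]. Here it suggests the time
$$n_\star=\frac{4}{k^2\kappa^2}\,\frac{d^{k-1}}{r^{k/2-1}}\int_1^{d/r}\frac{(Vu-U)_+}{u^k}\,du.$$
Call a schedule *small-step* if $\sup_t\gamma_t=o(d^{-1/2})$. This means that a typical update has norm $o(1)$.

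**Theorem 2.** *Let $k$ be even, let Assumptions 1–2 hold, and suppose $\kappa>0$. Let $r\to\infty$ and $r/d\to0$, and fix $\eta,\iota\in(0,1)$.*

*(a) There are a small-step schedule and a deterministic $n\le(1+\iota)n_\star$ such that $\mathbb P(\mu_n\ge\eta)\to1$.*

*(b) Every small-step schedule satisfies $\mathbb P(\tau_\eta\le(1-\iota)n_\star)\to0$.*

The threshold does not depend on $\eta$, so weak and almost complete recovery have the same leading cost. For $k=2$ it reduces to $n_\star\sim(V/\kappa^2)\,d\log(d/r)$. The proof is in Appendix C.

## 4 Values and odd exponents

The model (1) is even in $X$. To treat odd $k$, add a unit value vector $v$ orthogonal to $W$, and put $z=Xv$. Let the output be $F(z,S)=R[\operatorname{softmax}(S),z]$, again bounded with bounded derivatives of all orders. We apply (2) to the matrix $(v,W)$, with $v$ as its first column. For $j+2l=k$ define
$$\kappa_{j,l}=\frac1{j!\,l!}\,\mathbb E\Big[g_k(\zeta)\,\nabla_z^j\nabla_S^lF(z,G)\big[\zeta^{\otimes j},(\zeta\zeta^\top)^{\otimes l}\big]\Big],$$
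where $\zeta,z,G$ are independent.

**Theorem 3.** *Let $k\ge3$ be odd, let Assumption 1 hold, and suppose that all $\kappa_{j,l}$ are positive. There are constants $\eta,c,\sigma,C>0$ with the following property. If $r\to\infty$, $r\le cd$ and $\gamma=\sigma r^{(k-2)/4}d^{-k/2}$, then with probability tending to one,*
$$\langle v_t,w_\star\rangle\ge\eta\quad\text{for some }t\le C\,d^{k-1}/r^{k/2-1}.$$

The proof is in Appendix D. We do not prove a matching lower bound for odd $k$. Like [1, Theorem 1], all our results take $L$ fixed, use no positional encoding, and concern the recovery of $w_\star$ rather than the prediction error.

## Appendix A. Reduction maps that are rich enough

The proofs use only the function $F$. They therefore also cover a softmax with an extra zero logit,
$$\mathsf A_{ij}=\frac{e^{S_{ij}}}{1+\sum_le^{S_{il}}}.$$
In that case $S_{ij}=\log\mathsf A_{ij}-\log(1-\sum_l\mathsf A_{il})$, so every $F$ comes from a reduction map.

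Let $\chi$ be the exponential function, smoothly cut off at a large level. If the level is large enough, $\chi',\dots,\chi^{(k)}$ have positive means under $\mathcal N(0,2)$ and $\mathcal N(0,3)$. For a unit vector $\xi\in\mathbb R^L$, take
$$F=\pm\chi(\xi^\top S\xi)\quad(k\text{ even}),\qquad F=\pm\chi(\xi^\top S\xi+\xi^\top z)\quad(k\text{ odd}).$$
Then $\kappa$, or each $\kappa_{j,l}$, is a positive multiple of $\pm P(\xi)$, where $P(\xi)=\mathbb E[g_k(\zeta)\langle\xi,\zeta\rangle^k]$. This homogeneous polynomial is nonzero because $g_k\ne0$. Hence, for every target, a uniform $\xi$ and a uniform sign give the required positivity with probability $1/2$. The sign condition in [1] also holds with probability $1/2$.

For the ordinary softmax, $\xi^\top S\xi=\sum_{i,j}\xi_i\xi_j\log\operatorname{softmax}(S)_{ij}$ whenever $\xi\perp\mathbf 1$. The construction then works if $P$ does not vanish identically on $\mathbf 1^\perp$. An example is $g(z)=\sum_i\mathrm{He}_k(z_i)$ with $k$ even and $L\ge2$.

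## Appendix B. Mathematical preliminaries and notations

### B.1 Notations

Constants $c,C$ never depend on $d$, $r$, $t$ or the schedule. We write $\|Z\|_b$ for the $L^b$ norm of a random variable and $\|\cdot\|$ for the operator norm. The notation $Z\lesssim x$ means that $\|Z\|_b\le C_bx$ for every finite $b$. In one-step estimates the current weights are fixed, and $\Delta$ denotes the increment. The expectation given the past is $\mathbb E_t$.

For even $b\ge2$, real $x$ and a random variable $D$, Taylor's formula gives
$$\mathbb E(x+D)^b\le x^b+bx^{b-1}\mathbb ED+C_b\big(x^{b-2}\|D\|_b^2+\|D\|_b^b\big). \tag{4}$$

The initial overlap has law $\mathrm{Beta}(r/2,(d-r)/2)$. Consequently $u_0\lesssim1$, and $\mathbb P(u_0<x)\to0$ as $x\to0$, uniformly in $r$ and $d$. If $r\to\infty$, then $u_0\to1$ in probability.

### B.2 Hermite expansion of the risk

**Lemma 1.** *The population risk equals a constant minus $2\Phi$, where $\Phi$ is as follows.*

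*(i) In the model of Section 4, put $a=\langle v,w_\star\rangle$. For $a^2,\mu\le1/16$,*
$$\Phi=\sum_{j+2l\ge k}c_{j,l}\,a^j\mu^l,\qquad|c_{j,l}|\le C\,2^{j/2+l}\,r^{-\min(l,k)/2}.$$
*If $j+2l=k$, then $r^{l/2}c_{j,l}\to\kappa_{j,l}$ as $r\to\infty$.*

*(ii) In the model (1) with $k$ even, $\kappa_r\to\kappa$. Under Assumption 3, for $\mu<1$,*
$$(1-\mu)\Phi'(\mu)=p\kappa_rr^{-p/2}\mu^{p-1}\omega(\mu),\qquad\omega(\mu)=1-\mu+O(\mu/\sqrt r).$$

*Proof.* The law of the output $f$ does not depend on the weights, so we may take $\Phi=\operatorname{Cov}(y,f)$.

(i) Rotate the columns of $W$ so that $W^\top w_\star=(\sqrt\mu,0,\dots,0)^\top$. Then $S=S'+qq^\top/\sqrt r$, where $S'$ is independent of $(z_\star,y,z,q)$. By the central limit theorem, $S'$ converges in law to $G$.

The function $\varphi(z,q)=\mathbb E[f\mid z,q]$ is even in $q$. For each fixed $l$,
$$\varphi(z,q)=\sum_{i\le l}\frac{r^{-i/2}}{i!}\,\mathbb E_{S'}\nabla_S^iF(z,S')\big[(qq^\top)^{\otimes i}\big]+O\big(r^{-(l+1)/2}|q|^{2l+2}\big). \tag{5}$$
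Let $\varphi_{j,l}$ be its Hermite component of degree $j$ in $z$ and $2l$ in $q$. The sum in (5) has degree at most $2l$ in $q$, so
$$\sum_{j\ge0,\ l'>l}\|\varphi_{j,l'}\|_2^2\le C_l\,r^{-(l+1)}. \tag{6}$$

Let $\mathcal T$ be the linear map sending $\mathrm{He}_\alpha(z)\mathrm{He}_{\alpha'}(q)$ to $\mathrm{He}_{\alpha+\alpha'}$, for multi-indices $\alpha,\alpha'$. The Hermite generating function gives
$$\mathbb E[\varphi_{j,l}(z,q)\mid z_\star]=a^j\mu^l\,(\mathcal T\varphi_{j,l})(z_\star).$$
Conditional expectation is a contraction, so taking $a^2=\mu=1/2$ shows that $\|\mathcal T\varphi_{j,l}\|_2\le2^{j/2+l}\|\varphi_{j,l}\|_2$. The expansion follows with $c_{j,l}=\mathbb E[g_{j+2l}\,\mathcal T\varphi_{j,l}]$, and (6) gives the bound on $c_{j,l}$.

Now let $j+2l=k$. Up to $O(r^{-(l+1)/2})$, only the term $i=l$ of (5) contributes to $\varphi_{j,l}$. Its contribution to $\mathcal T\varphi_{j,l}(\zeta)$ is
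$$\frac{r^{-l/2}}{j!\,l!}\;\mathbb E\big[\nabla_z^j\nabla_S^lF(z,S')\big]\big[\zeta^{\otimes j},(\zeta\zeta^\top)^{\otimes l}\big]$$
plus a polynomial of degree less than $k$, which is orthogonal to $g_k$. This proves the limit.

(ii) The same computation applies with $j=0$, and now $\mathcal T$ is an isometry. Hence $\Phi=\sum_{l\ge p}c_{0,l}\mu^l$ on $[0,1]$, with $c_{0,p}=r^{-p/2}\kappa_r$ and $\kappa_r\to\kappa$. By Cauchy–Schwarz and (6), $\sum_{l>p}|c_{0,l}|\le Cr^{-(p+1)/2}$. To conclude, use $(1-\mu)\,l\mu^{l-1}\le(p+1)\mu^p$ for $l>p$. ∎

## Appendix C. Proofs for even exponents

In this appendix Assumptions 1–3 hold, $r\le d/2$, and $u,s,\varepsilon$ are as in (3). Since $\kappa_0\le\kappa_r\le C$,
$$\frac r{\varepsilon^2}=\frac{d^{k-1}}{k^2\kappa_r^2\,r^{p-1}}\asymp\frac{d^{k-1}}{r^{p-1}},\qquad\varepsilon x^{p-1}\le C\sqrt{r/d}\quad\text{for }0<x\le d/r. \tag{7}$$

### C.1 The evolution of the overlap

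Put $Y=X(I-WW^\top)$ and $\Psi=(y-F(S))\nabla F(S)$, a symmetric matrix. Before orthonormalization, the update (2) is $W+H$, where
$$H=\frac{s}{\sqrt{rd}}\,Y^\top\Psi Q,\qquad W^\top H=0.$$
Let $m=W^\top w_\star$, $h=H^\top w_\star$ and $K=H^\top H$. Projecting $w_\star$ on the span of $W+H$ gives the exact formula
$$\mu+\Delta\mu=(m+h)^\top(I+K)^{-1}(m+h). \tag{8}$$
Since $(I+K)^{-1}=I-H^\top(I+HH^\top)^{-1}H$, it follows that
$$\Delta\mu=2m^\top h+|h|^2-|Hm|^2+\mathcal E,\qquad|\mathcal E|\le\big(\|H\|+\|H\|^2\big)\big(|h|^2+|Hm|^2\big). \tag{9}$$

Taking $(z_\star,y)$ independent of $Q$, define
$$U_r=\mathbb E|Q^\top\Psi z_\star|^2/r,\qquad V_r=\mathbb E|\Psi q|^2=\mathbb E\|\Psi Q\|_{\mathrm F}^2/r.$$
As $r\to\infty$, $QQ^\top/r\to I$ and $(q,S)$ converges in law to an independent pair $(q,G)$, with bounded moments. So $U_r\to U$ and $V_r\to V$.

Assumption 3 implies that $\operatorname{Var}(y)>0$ and that $Q\mapsto F(S)$ is not constant. Hence $V_r\ge\operatorname{Var}(y)\,\mathbb E\|\nabla F(S)Q\|_{\mathrm F}^2/r>0$, and likewise $V>0$. Thus $V_r\ge c$ uniformly.

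**Lemma 2 (Small steps).** *For $s\le1$ we have $r|\Delta u|\lesssim s\sqrt u+s^2(1+u)$. If also $\mu<1$, then*
$$r\,\mathbb E\Delta u=s\varepsilon u^p\omega(\mu)-s^2(V_ru-U_r)+O\Big(s^2(1+u)\big(s+\sqrt\mu+\sqrt{r/d}\big)\Big).$$

*Proof.* Rotate as in Lemma 1, so that $Qm=\sqrt\mu\,q$ and $z_\perp:=Yw_\star=z_\star-\sqrt\mu\,q$. We have $\|Q\|\lesssim\sqrt r$, $\|Y\|\lesssim\sqrt d$ and $\|\Psi\|,|q|,|z_\perp|\lesssim1$. By Hölder's inequality,
$$\|H\|\lesssim s,\qquad|h|\lesssim\frac s{\sqrt d},\qquad|Hm|\lesssim s\sqrt{\frac ud},\qquad|m^\top h|\lesssim\frac{s\sqrt u}d. \tag{10}$$
Since $r\Delta u=d\Delta\mu$, (9) gives the first claim and $d|\mathcal E|\lesssim s^3(1+u)$.

The matrix $(I-WW^\top)w_\star m^\top$ is tangent to the constraint $W^\top W=I$. The derivative of $\mu$ along it is $2\mu(1-\mu)$, and $m^\top h$ is $-\gamma$ times the derivative of the sample loss along it. Therefore
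$$\mathbb E\,m^\top h=4\gamma\,\mu(1-\mu)\Phi'(\mu).$$
By Lemma 1(ii), $2d\,\mathbb E\,m^\top h=s\varepsilon u^p\omega(\mu)$.

The two quadratic terms are
$$d|h|^2=s^2\,z_\perp^\top\Psi\frac{QQ^\top}r\Psi z_\perp,\qquad d|Hm|^2=s^2u\;q^\top\Psi\frac{YY^\top}d\Psi q.$$
Here $\|YY^\top/d-I\|\lesssim r/d+d^{-1/2}\le2\sqrt{r/d}$. Write $q=\sqrt\mu\,z_\star+\sqrt{1-\mu}\,\zeta$, with $\zeta$ standard Gaussian and independent of $(z_\star,y)$. Replace $q$ by $\zeta$ and $z_\perp$ by $z_\star$, keeping $y$ and the other columns of $Q$ fixed. By Assumption 2, each factor changes by $O(\sqrt\mu)$ in every $L^b$. Hence
$$d\,\mathbb E|h|^2=s^2\big(U_r+O(\sqrt\mu)\big),\qquad d\,\mathbb E|Hm|^2=s^2u\big(V_r+O(\sqrt\mu+\sqrt{r/d})\big). \tag{11}$$
Substituting in (9) finishes the proof. ∎

**Lemma 3 (Arbitrary steps).** *Suppose that $\mu$ and $r/d$ are below a small constant. For every $s\ge0$ we have $|\Delta u|\lesssim(1+u)/r$. Moreover $\Delta u\le D_2-D_1$, where*
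$$0\le D_1\le u,\qquad r\,\mathbb ED_1\ge c\min(s,1)^2u,\qquad0\le D_2\lesssim1/r.$$

*Proof.* Let $A=(m^\top K(I+K)^{-1}m)^{1/2}$. Let $B$ be the norm of the projection of $w_\star$ on the row space of $Y$, which contains the range of $H$. Then
$$|m^\top(I+K)^{-1}h|\le|H(I+K)^{-1}m|\,B\le AB,\qquad h^\top(I+K)^{-1}h\le B^2.$$
So (8) gives $\Delta\mu\le-A^2/2+3B^2$ and $|\Delta\mu|\le2A^2+2B^2$.

The quantity $A$ is at most the norm of the projection of $m$ on the row space of $Q$. The row spaces of $Q$ and $Y$ are uniformly distributed, of dimension at most $L$, in spaces of dimensions $r$ and $d-r$. Hence $A^2\lesssim\mu/r$ and $B^2\lesssim1/d$.

Set $D_1=dA^2/(2r)$ and $D_2=3dB^2/r$. Only the bound on $\mathbb ED_1$ remains. For $s$ below a small constant, it follows from $A^2\ge(1-\|H\|^2)|Hm|^2$, (10) and (11). It extends to all $s$ because $K$ is proportional to $s^2$, so that $A$ is nondecreasing in $s$. ∎

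### C.2 Upper bounds on the recovery time

We raise $u$ by a factor $1+\theta$ at a time.

**Lemma 4 (One stage).** *Fix $\theta\in(0,1/4)$ and $x_0,C_0>0$. Let $x\ge x_0$, and use a constant step $s\le\min(1,C_0\sqrt{r/d})$. Suppose that $\mathbb E\Delta u\ge\beta$ whenever $u\in I=[(1-\theta)x,(1+2\theta)x]$, where $0<\beta\le x$. Start from any $u\ge x$ and run $n=\lceil(\theta+\theta^2)x/\beta\rceil$ steps. Then*
$$\mathbb P\big(u_n<(1+\theta)x\big)\le\frac{Cs^2}{r^2\beta},$$
*where $C$ depends on $\theta,x_0,C_0$.*

*Proof.* Since $s^2u\le C_0^2$, Lemma 2 gives $\mathbb E(\Delta u)^2\le Cs^2u/r^2$ for $u\ge x_0/2$. Define the martingale
$$M_t=\sum_{j<t}\mathbf 1\{u_j\in I\}\,(\Delta u_j-\mathbb E_j\Delta u_j).$$
We exclude two events. The first is $\max_{t\le n}|M_t|>\theta^2x/2$. The second is that one of the $n$ steps jumps from above $I$ to below $(1+\theta+\theta^2)x$, which requires $|\Delta u|\ge cu$. By Doob's inequality for the first, and Chebyshev's inequality with a union bound for the second, each has probability at most $Cns^2/(r^2x)\le Cs^2/(r^2\beta)$.

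Outside these events, a stay in $I$ that begins at time $t_0$ satisfies
$$u_t\ge u_{t_0}+\beta(t-t_0)-\theta^2x$$
up to and including its exit time. So $u$ never leaves $I$ downwards. At time $n$, either $u$ is above $I$, or it last entered $I$ from above, or it has been in $I$ throughout. In each case $u_n\ge(1+\theta)x$. ∎

*Proof of Theorem 1(a).* By Lemma 1(ii) and the hypothesis on $\eta$, we can fix $\theta$ so that $\omega\ge c$ on $[0,(1+2\theta)\eta]\subset[0,1)$. Fix $x_0\le1$ with $\mathbb P(u_0<x_0)\le\delta/2$. We run one stage for each level $x=x_0(1+\theta)^j<\eta d/r$.

On the corresponding interval $I$, Lemma 2 gives $r\,\mathbb E\Delta u\ge2c_1s\varepsilon x^p-Cs^2x$ for some $c_1>0$. By this and (7), there is $\sigma_0>0$ such that Lemma 4 applies with
$$\beta=c_1s\varepsilon x^p/r\qquad\text{whenever}\qquad0<s\le\sigma_0\,\varepsilon x^{p-1}. \tag{12}$$
The learning rate of the theorem corresponds to $s=\sigma\varepsilon$, with $\sigma$ as small as we wish and bounded below. It satisfies (12) at every level.

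The stage at level $x$ fails with probability at most $C\sigma/(rx^p)$. For small $\sigma$, these probabilities sum to at most $\delta/2$. The stage lasts at most $Cr/(\sigma\varepsilon^2x^{p-1})$ steps. For $p\ge2$ the lengths form a convergent geometric series. For $p=1$ there are $O(\log(d/r))$ stages. In both cases (7) bounds the total by $CN$. ∎

*Proof of Theorem 2(a).* Take $\theta$ small and $x_0=1-\theta$, so that $\mathbb P(u_0\ge x_0)\to1$. At levels $x\le\theta^2d/r$, use
$$s=\frac{\varepsilon x^{p-1}}{2D(x)},\qquad D(x)=(V-U/x)_++\sqrt\theta.$$
By (7), $s=O_\theta(\sqrt{r/d})=o(1)$. On $I$, Lemma 2 gives, with $C$ independent of $\theta$,
$$r\,\mathbb E\Delta u\ge(1-C\theta)\,s\varepsilon x^p-s^2x\big(V-U/x+C\theta+o(1)\big).$$
The last bracket is at most $D(x)$. We may therefore take
$$\beta=(1-2C\theta)\frac{\varepsilon^2x^{k-1}}{4rD(x)}.$$
On $[x,(1+\theta)x]$ the function $D(u)u^{1-k}$ varies by a factor $1+O(\sqrt\theta)$. So these stages last in total at most
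$$\big(1+O(\sqrt\theta)\big)\frac{4r}{\varepsilon^2}\int_{1-\theta}^{d/r}D(u)\,u^{1-k}\,du\le\big(1+O(\sqrt\theta)\big)\,n_\star.$$

Only $O_\theta(1)$ levels remain. For them use (12) with $s=\sigma_0\varepsilon x^{p-1}=o(1)$. They cost $O_\theta\big((r/\varepsilon^2)(r/d)^{k-2}\big)=o(n_\star)$ steps.

Every stage fails with probability $O_\theta(1/(rx))$, and these probabilities sum to $o(1)$. It remains to choose $\theta$ small in terms of $\iota$. ∎

### C.3 Lower bounds on the recovery time

We prove Theorems 1(b) and 2(b) together. Fix a small $\theta>0$ and an even $b\ge\max(2k,3/\theta)$. Put
$$V'=V_r-\theta,\qquad U'=U_r+\theta,\qquad\varepsilon'=(1+\theta)\varepsilon.$$
Next fix small constants $s_0>0$ and $\eta_1\in(0,\eta]$, and assume $r/d\le\eta_1$. Let $\Lambda=\eta_1d/r$ and $\tau=\min\{t:u_t\ge\Lambda\}$, so that $\tau\le\tau_\eta$. For $u<\Lambda$, Lemmas 2 and 3 give constants $c_0\in(0,1)$ and $C_1$ such that
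$$r\,\mathbb E\Delta u\le\begin{cases}s\varepsilon'u^p-s^2(V'u-U')&\text{if }s\le s_0,\\-c_0(u-C_1)&\text{if }s>s_0.\end{cases} \tag{13}$$

**A moment inequality —** Let $\rho=\varepsilon'^2/(4r(V'-3\theta))$ and $\bar s=\min(s,1)$. We claim that for $u<\Lambda$ and every $s$,
$$\mathbb E(u+\Delta u)^b\le u^b\big(1+b\rho u^{k-2}-c\bar s^2/r\big)+C\bar s^2/r. \tag{14}$$

For $s\le s_0$, apply (4). By Lemma 2, its last term is at most $C_bs^2(1+u^{b-1}+s^2u^b)/r$. Take $C_bs_0^2\le\theta$, use (13), and absorb the multiples of $u^{b-1}$ by Young's inequality. This yields
$$\mathbb E(u+\Delta u)^b\le u^b+\frac br\,u^b\big(s\varepsilon'u^{p-1}-s^2(V'-2\theta)\big)+\frac{Cs^2}r.$$
Now (14) follows from $s\varepsilon'u^{p-1}-s^2(V'-3\theta)\le r\rho u^{k-2}$.

For $s>s_0$, Lemma 3 gives
$$(u+\Delta u)^b\le u^b-u^{b-1}D_1+b(u+D_2)^{b-1}D_2.$$
The mean of the right side is at most $(1-c/r)u^b+C(1+u^{b-1})/r$. Young's inequality again gives (14).

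Define $\Gamma_t=b\rho\sum_{j<t}u_j^{k-2}$ and $Z_t=u_t^b\,e^{-\Gamma_t}\mathbf 1\{t\le\tau\}$. By (14),
$$\mathbb E_tZ_{t+1}\le e^{-c\bar s_t^2/r}Z_t+C\bar s_t^2/r.$$
Since the schedule is deterministic, induction gives $\sup_t\mathbb EZ_t\le C$. Also, $Z_t+C(n-t)/r$ is a nonnegative supermartingale for $t\le n$. The maximal inequality gives, for every $x\ge0$,
$$\mathbb P(\tau\le n,\ \Gamma_\tau\le x)\le C(1+n/r)\,e^x\Lambda^{-b}. \tag{15}$$

**The case $k=2$ —** Here $\Gamma_t=b\rho t$ and $1/\rho\asymp d$. Take $n=\lfloor(1-\theta)\rho^{-1}\log(d/r)\rfloor$. Then (15) gives
$$\mathbb P(\tau\le n)\le C(d/r)^{2-b\theta}\le Cr/d.$$
This proves Theorem 1(b). In the setting of Theorem 2 we have $n\ge(1-O(\theta))n_\star$, which proves Theorem 2(b).

**The case $k\ge4$ and $r\le\sqrt d$ —** Telescoping and using $u^{k-2}\le1+u^b$, we get
$$\mathbb E\big[1-e^{-\Gamma_{n\wedge\tau}}\big]\le b\rho\sum_{t<n}(1+\mathbb EZ_t)\le Cn\rho.$$
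So $\mathbb P(\Gamma_{n\wedge\tau}>1)\le Cn\rho$. Since $\Lambda^{-b}\le Cd^{-k}$, (15) gives
$$\mathbb P(\tau\le n)\le Cn\rho+C(1+n)d^{-k}.$$
As $1/\rho\asymp N\le d^{k-1}$, this proves Theorem 1(b) in this range.

**The case $k\ge4$ and $r\to\infty$ —** This covers Theorem 2(b) and the rest of Theorem 1(b). Choose two levels:

- for Theorem 1, $u_-=\max(1,U'/V',C_1)+1$ and $u_+=2u_-$;
- for Theorem 2, $u_-=\max(1,U'/V')+\theta$ and $u_+=1/\theta$.

In the second case all steps satisfy $s_t\le s_0$ for large $d$. In both cases we may assume $u_+\le\Lambda/2$, since $r/d$ is small.

We separate the fluctuations from $u$. Let $\lambda_t=s_t^2V'/r$ if $s_t\le s_0$, and $\lambda_t=c_0/r$ otherwise. Starting from $e_0=0$, define recursively
$$e_{t+1}=(1-\lambda_t)e_t+\mathbf 1\{t<T\}(\Delta u_t-\mathbb E_t\Delta u_t),\qquad\bar u_t=u_t-e_t,$$
where $T$ is the first time at which $\bar u_t\ge u_+$ or $u_t\ge\Lambda$. Then $T\le\tau$.

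Before $T$ we have $u_t\le u_++|e_t|$. By Lemmas 2 and 3, the squared conditional $L^b$ norm of the centered increment is then at most $C\lambda_t(1+e_t^2)/r$. For large $r$, (4) and Young's inequality give
$$\mathbb E_te_{t+1}^b\le(1-\lambda_t/2)\,e_t^b+C\lambda_tr^{-b/2}.$$
The $\lambda_t$ are deterministic, so
$$\sup_t\|e_t\|_b\le Cr^{-1/2}. \tag{16}$$
For $n\le CN$, a union bound gives
$$\mathbb P\Big(\max_{t\le n}|e_t|\ge\Lambda/2\Big)\le Cn(\sqrt r/d)^b\le Cnd^{-k}\to0.$$
Hence, outside an event of probability $o(1)$, we have $u_0\le u_-$, and $\tau\le n$ implies $\bar u_T\ge u_+$.

Let $x_t=\max(u_-,\bar u_0,\dots,\bar u_t)$ and $\psi(x)=(V'x-U')x^{-k}$. Consider a time $t<T$, and note that $\bar u_{t+1}=\bar u_t+\mathbb E_t\Delta u_t+\lambda_te_t$. If $s_t>s_0$, then (13) gives $\bar u_{t+1}\le(1-\lambda_t)\bar u_t+\lambda_tC_1\le x_t$. If $s_t\le s_0$, it gives
$$\bar u_{t+1}\le(1-\lambda_t)\bar u_t+\frac{s_t\varepsilon'u_t^p+s_t^2U'}r\le x_t+\frac{s_t\varepsilon'u_t^p-s_t^2(V'x_t-U')}r.$$
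Maximize over $s_t$ and use $u_t\le x_t(1+|e_t|)$. In both cases,
$$0\le x_{t+1}-x_t\le\frac{\varepsilon'^2(1+|e_t|)^k}{4r\,\psi(x_t)}.$$

The function $\psi$ is positive and Lipschitz on $[u_-,\infty)$, and bounded away from zero on $[u_-,u_+]$. So if $u_0\le u_-$, $T\le n$ and $\bar u_T\ge u_+$, then
$$\int_{u_-}^{u_+}\psi\le\frac{\varepsilon'^2}{4r}\sum_{t<n}(1+|e_t|)^k+\frac{C\varepsilon^4}{r^2}\sum_{t<n}(1+|e_t|)^{2k}.$$
By (7) and (16), the right side equals $n\varepsilon'^2/(4r)+o_{\mathbb P}(1)$. Therefore $\mathbb P(\tau\le n)\to0$ for
$$n=\Big\lfloor(1-\theta)\frac{4r}{\varepsilon'^2}\int_{u_-}^{u_+}\psi\Big\rfloor.$$
With the first choice of levels, $n\ge cN$. With the second, $n/n_\star$ tends to a limit that approaches 1 as $\theta\to0$. This completes the proofs of Theorems 1 and 2. ∎

### C.4 Proof of Corollary 1

Let $\Pi$ project on $\operatorname{span}(W)\cap w_\star^\perp$, and define $\Pi'$ likewise. If both runs succeed, then $WW^\top+W'W'^\top$ is within $2\sqrt{1-\eta}$, in operator norm, of
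$$M=2w_\star w_\star^\top+\Pi+\Pi'.$$
The law of each run is invariant under the orthogonal maps fixing $w_\star$. So, conditionally on success, $\Pi$ and $\Pi'$ project on independent uniform $(r-1)$-dimensional subspaces of $w_\star^\perp$.

Realize the range of $\Pi'$ as that of a $(d-1)\times(r-1)$ standard Gaussian matrix $J$. For $n_1\ge n_2$, the singular values of an $n_1\times n_2$ standard Gaussian matrix lie within $\sqrt{n_2}+t$ of $\sqrt{n_1}$, with probability at least $1-2e^{-t^2/2}$ [16]. Taking $t=d^{1/4}$, we get with probability $1-o(1)$
$$\|\Pi\Pi'\|\le\frac{\|\Pi J\|}{s_{\min}(J)}\le\frac{2\sqrt r+t}{\sqrt{d-1}-\sqrt r-t}\le\frac12.$$
Hence $\|\Pi+\Pi'\|\le1+\|\Pi\Pi'\|\le3/2$. It follows that
$$2-4\sqrt{1-\eta}\le\hat w^\top M\hat w\le2-\tfrac12\big(1-\langle\hat w,w_\star\rangle^2\big),$$
which is the claim. ∎

## Appendix D. Proof for odd exponents

Put $a=\langle v,w_\star\rangle$ and $\nu=(a^2+\mu/\sqrt r)^{1/2}$. Let $a_*=r^{1/4}/\sqrt d$, so that $\gamma=\sigma a_*^{k-2}/d$. We take $\sigma\le1$.

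**The landscape —** By Lemma 1(i), for $a^2,\mu\le1/16$,
$$\partial_a\Phi=\sum_{j+2l=k}j\,\big(\kappa_{j,l}+o(1)\big)\,a^{j-1}\Big(\frac\mu{\sqrt r}\Big)^l+O(\nu^k),\qquad|\mu\,\partial_\mu\Phi|\le C\nu^k.$$
Indeed, each term left to the error contains at least $k$ factors $|a|$ or $(\mu/\sqrt r)^{1/2}$. Its other factors are at most $1/4$, so the series converges.

In the displayed sum every $j-1$ is even, so all terms are nonnegative. Keep the terms $j=1$ and $j=k$. This shows that $\partial_a\Phi\ge c\nu^{k-1}$ on a region $\mathcal D=\{a^2,\mu\le\eta_1\}$, with $\eta_1>0$ fixed.

**One step —** Now $Y=X(I-vv^\top-WW^\top)$. The update of $v$ is $H_0=2\gamma(y-F)Y^\top\nabla_zF$, and the update $H$ of $W$ has the same form as before. With $h_0=\langle H_0,w_\star\rangle$,
$$a+\Delta a=\frac{a+h_0}{\sqrt{1+|H_0|^2}},\qquad|h_0|\lesssim\gamma,\qquad|H_0|\lesssim\gamma\sqrt d.$$
Thus $|\Delta a-h_0|\lesssim\gamma^2d\,(|a|+\gamma)$, and in particular $|\Delta a|\lesssim\gamma$. Differentiating the risk as in Lemma 2 gives
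$$\mathbb Eh_0=2\gamma(1-a^2-\mu)\,\partial_a\Phi,\qquad\mathbb E\,m^\top h=4\gamma(1-a^2-\mu)\,\mu\,\partial_\mu\Phi.$$
If $\nu\ge a_*/2$, then $\gamma^2d(|a|+\gamma)\le C\sigma\gamma\nu^{k-1}$. So for small $\sigma$, with $c_1>0$ independent of $\sigma$,
$$\mathbb E\Delta a\ge c_1\gamma\nu^{k-1}\qquad\text{on }\mathcal D\cap\{\nu\ge a_*/2\}. \tag{17}$$

Apply (9) to the frame $(v,W)$ and to $v$ alone, and subtract. The bounds (10) still hold. They give $|\Delta\mu-2m^\top h|\lesssim\gamma^2(1+d\nu^2)$ and $|m^\top h|\lesssim\gamma\nu$. Since $da_*^2\ge1$, on the region in (17) we obtain
$$|\mathbb E\Delta\mu|\le C\gamma\nu^k+C\gamma^2d\,\nu^2,\qquad|\Delta\mu|\lesssim\gamma\nu. \tag{18}$$

**The trajectory —** Let $n=\lceil T_0/(\gamma a_*^{k-2})\rceil$, where the constant $T_0$ will depend only on $c_1$ and $k$. Then $n\le CN$ and $n\gamma^2d\le2T_0\sigma$. Put $\bar a_t=\sum_{j<t}\mathbb E_j\Delta a_j$. Since $a_0=O_{\mathbb P}(d^{-1/2})$, Doob's inequality gives
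$$\max_{t\le n}|a_t-\bar a_t|=O_{\mathbb P}(d^{-1/2})=o_{\mathbb P}(a_*).$$
We work on the event that this maximum is at most $a_*/2$. We split the trajectory into two phases, both truncated at time $n$.

The first phase lasts while $\bar a_t<a_*$, $|a_t|\le2a_*$ and $r/(2d)\le\mu_t\le2r/d$. During it, $a_*/2\le\nu\le3a_*$. By (18), the total drift of $\mu$ is $O(a_*^2)$, and its martingale part is $O_{\mathbb P}(a_*/\sqrt d)$. Both are negligible compared with $r/d$, while $\mu_0=(1+o_{\mathbb P}(1))\,r/d$. By (17), $\bar a$ increases, in steps of size $O(\gamma)$, so $|a_t|$ stays below $2a_*$. With probability tending to one, the phase can therefore end before $n$ only through $\bar a_t\ge a_*$.

The second phase lasts while $a_t<\eta$ and $\mu_t\le\eta_1$, where $\eta\le\sqrt{\eta_1}$. By induction using (17), $\bar a$ keeps increasing and $\nu_t\ge a_t\ge\bar a_t/2\ge a_*/2$. In both phases, therefore,
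$$\bar a_{t+1}-\bar a_t\ge2^{1-k}c_1\gamma\max(a_*,\bar a_t)^{k-1}.$$
So $\bar a$ reaches $a_*$ within $1+C/(\gamma a_*^{k-2})$ steps, and doubles from $2^ia_*$ within $1+C/(\gamma(2^ia_*)^{k-2})$ steps. There are $O(\log d)$ doublings, because $\bar a\le2$. Since $k\ge3$, these times sum to less than $n$ for a suitable $T_0$. Both phases thus end before $n$.

It remains to exclude an exit through $\mu>\eta_1$. By (17), the sum of $\gamma\nu_t^k$ over both phases is at most a constant times the final value of $\bar a$, which is at most $\eta+o(1)$. By (18) and Doob's inequality, the final value of $\mu$ is at most
$$2r/d+C\eta+CT_0\sigma+o_{\mathbb P}(1),$$
with $C$ independent of $\eta$ and $\sigma$. This is less than $\eta_1$ when $c$, $\eta$ and $\sigma$ are small. Hence the second phase ends with $a_t\ge\eta$, which proves Theorem 3. ∎
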